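\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Fil}{\mathcal F}
\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\fA}{\bs{f}_{\!\mathrm{A}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Alltop Radar with Linearly Many Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scene of $K$ targets on an $N\times N$ time-frequency grid, $N$ prime, is probed with the Alltop sequence. Herman and Strohmer proved that every scene can be recovered if $K<(\sqrt N+1)/2$, and a random scene if $K\le N/(16\log(N/\varepsilon))$. For the same waveform and the same echo, we give deterministic polynomial-time decoders which recover every scene if $K\le(N+1)/4$, and a random scene if $K\le N-5\log(N/\varepsilon)-11$. The first bound is exactly optimal, and any $4K-1$ samples of the echo suffice. The second is optimal up to the additive logarithmic term. The decoders are algebraic and need data of high precision. We show that, for arbitrary scenes, Basis Pursuit cannot go beyond order $\sqrt N$, and that every decoder amplifies noise exponentially when $K$ is proportional to $N$.
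\end{abstract}

\begin{IEEEkeywords}
Alltop sequence, radar, matrix identification, spark, Chebotarev's theorem, lattice basis reduction.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\IEEEPARstart{H}{ow} many targets can a radar identify from one pulse? In the model of Herman and Strohmer~\cite{HS}, the targets occupy $K$ of the $N^2$ cells of a delay-Doppler grid, the pulse is the Alltop sequence~\cite{Alltop}, and the receiver records $N$ samples. Their analysis rests on the small inner products between the time-frequency shifts of the pulse. It allows about $\sqrt N/2$ arbitrary targets, or a number of random targets of order $N/\log N$.

The Alltop sequence also has arithmetic structure: up to scaling, its entries are roots of unity of prime order. We use this to establish three facts. (1)~All scenes with $K$ targets are determined by their echoes if and only if $K\le(N+1)/4$. (2)~Throughout this range the scene can be computed in polynomial time. (3)~In the random model of~\cite{HS}, polynomial-time recovery extends to $K=N-O(\log N)$. The price is a different decoder and a high signal-to-noise ratio. We prove that both are necessary for (2).

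After fixing notation, we review earlier work in Section~\ref{sec:CS}. The recovery theorems are in Section~\ref{sec:ID}, and their meaning and limits for radar are in Section~\ref{sec:radar}. Section~\ref{sec:other} notes further applications. The proofs are collected in the Appendix.

\subsection{Notation and Tools from Cyclotomic Arithmetic}
Throughout, $N\ge5$ is prime, $\omega=\e^{2\pi\I/N}$, and $\log$ is the natural logarithm. The letter $C$ denotes an absolute constant. We represent the field $\Z_N$ by $\{0,\dots,N-1\}$. A vector is \emph{$K$-sparse} if it has at most $K$ nonzero entries.

Put $F=\Q(\omega)$ and $\lambda=\omega-1$. The element $\lambda$ is a prime of $\Z[\omega]$, it has norm $N$, and $\Z[\omega]/(\lambda)=\Z_N$; see~\cite[Ch.~1]{Wash}. For $c\in F$ let $v(c)$ be the exponent of $\lambda$ in $c$, with $v(0)=\infty$. Let $\Oo=\{c\in F:v(c)\ge0\}$. For $c\in\Oo$, the symbol $\overline c\in\Z_N$ denotes its \emph{residue modulo $\lambda$}.

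Suppose that $c\neq0$ is a sum of at most $B$ terms $\pm\omega^j$. Its $N-1$ Galois conjugates have modulus at most $B$, and their product is a nonzero integer divisible by $N^{v(c)}$. Hence
\begin{equation}\label{eq:norm}
|c|\ge B^{-(N-2)},\qquad 0\le v(c)\le (N-1)\log_N B .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sparse Recovery in Gabor Frames}\label{sec:CS}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The \emph{spark} of a matrix $\bs\Phi$ is the least number of its columns that are linearly dependent. Every $K$-sparse $\bs s$ is determined by $\bs{\Phi s}$ exactly when $2K$ is less than the spark~\cite{DE}. Finding $\bs s$ efficiently is a separate problem. The usual method is \emph{Basis Pursuit} (BP), which minimizes $\norm{\bs s'}_1$ subject to $\bs{\Phi s'}=\bs{\Phi s}$.

For the Alltop frame, the worst-case bound $K<(\sqrt N+1)/2$ appears in~\cite{HS,PRT}. We know of no earlier guarantee of larger order for all scenes, even for uniqueness alone. Bourgain \emph{et al.}~\cite{BDFKK} reach order $N^{1/2+\epsilon_0}$, for a small $\epsilon_0>0$, in an equivalent frame, but only after discarding most of its columns. The bound for random scenes in~\cite{HS} comes from Tropp's work on random subdictionaries~\cite{Tropp}. Exact thresholds for BP on random signals have recently been found for a fixed number of mutually unbiased bases~\cite{Chen}; the Alltop frame consists of $N$ such bases.

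More is known if the pulse may be changed. A random pulse gives stable recovery of all scenes with $K$ of order $N/\log^4N$~\cite{KMR}. Generic pulses~\cite{LPW} and certain explicit ones~\cite{Mal} have spark $N+1$, although those papers give no efficient decoder. Here the pulse remains that of~\cite{HS}.

Our method draws on several sources. Reduction modulo $\lambda$ is the device behind the proofs by Tao~\cite{Tao} and Frenkel~\cite{Frenkel} of Chebotarev's theorem that all minors of a Fourier matrix of prime order are nonzero. Related integral structures occur in the study of the Weil representation~\cite{Wang}. The closest result on the linear algebra of our frame is the sharp total-support inequality of Li~\cite{Li}, which settles a problem studied by Fiorentino and Weigert~\cite{FW}. It limits how many frame vectors a hyperplane can contain, whereas we chiefly need to know how few can be dependent. Our decoders use the Prony--Berlekamp--Massey method~\cite{Massey}, recurrences modulo prime powers in the spirit of~\cite{RS}, the rounding idea of Frank and Tardos~\cite{FT}, and lattice reduction~\cite{LLL}. The last is an established tool for nearly noiseless inference~\cite{GZ,ZSWB}. The new ingredients are a rank inequality (Proposition~\ref{prop:rank}), a decoder built on it (Proposition~\ref{prop:exact}), and an estimate for random supports (Proposition~\ref{prop:closed}).

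%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Matrix Identification with the Alltop Sequence}\label{sec:ID}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Problem Formulation}
The time-frequency shifts $(\bs H_{\tau,j}\bs f)(n)=\omega^{jn}f(n-\tau)$, with $\tau,j\in\Z_N$, form a basis of $\C^{N\times N}$. The unknown is a matrix $\bs H=\sum s_{\tau,j}\bs H_{\tau,j}$ with a sparse coefficient vector $\bs s$. It is applied to the Alltop sequence $\fA(n)=N^{-1/2}\omega^{n^3}$. The vectors $\bs H_{\tau,j}\fA$ are the \emph{atoms}. We observe
\begin{equation}\label{eq:model}
y_n=(\bs H\fA)(n)+e_n,\qquad |e_n|\le\eta,\qquad n\in\Omega,
\end{equation}
where $\Omega\subseteq\{0,\dots,N-1\}$ is a known set of $L$ sampling times. The setting of~\cite{HS} is $L=N$.

An algorithm receives $\eta>0$ and the real and imaginary parts of the $y_n$ as rational numbers. Rounding error is counted in $e_n$, so the entries of $\bs s$ may be arbitrary complex numbers. \emph{Polynomial time} means a number of bit operations polynomial in $N$ and in the length of the input.

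\subsection{The Atoms as Chirps}
Let $\psi_{a,b}(n)=\omega^{an^2+bn}$. Expanding $(n-\tau)^3$ gives the known equivalence with the chirp frame~\cite{BCM}:
\[
(\bs H_{\tau,j}\fA)(n)=N^{-1/2}\,\omega^{n^3}\,\omega^{-\tau^3}\,\psi_{a,b}(n),
\qquad a=-3\tau,\quad b=j+3\tau^2 .
\]
The map $(\tau,j)\mapsto(a,b)$ is a bijection of $\Z_N^2$. Let $\bs\Psi$ be the $L\times N^2$ matrix whose columns are the $\psi_{a,b}$ restricted to $\Omega$, and set $x_{a,b}=\omega^{-\tau^3}s_{\tau,j}$. Then
\begin{equation}\label{eq:chirp}
\sqrt N\,\omega^{-n^3}(\bs H\fA)(n)=(\bs{\Psi x})(n),\qquad n\in\Omega .
\end{equation}
Passing from $\bs s$ to $\bs x$ preserves sparsity, norms, and the random model below. We therefore also call the $\psi_{a,b}$ atoms.

Modulo $\lambda$, all chirps equal $1$. To separate them we treat $t=\sqrt\lambda\,n$ as the variable. The chirps with a common value of $a$ then degenerate to a space of the form $\{\text{polynomials of low degree}\}\cdot\exp(at^2)$ over $\Z_N$. The even and odd parts of such functions are exponential polynomials in $t^2$, to which Hermite interpolation applies. The Appendix makes this precise.

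\subsection{Identifying Matrices: Theory}
We begin with an analogue of Chebotarev's theorem.

\begin{thm}\label{thm:spark}
On any set of $L$ sampling times, any $\lceil L/2\rceil$ distinct atoms are linearly independent. On $\Omega=\{0,\dots,L-1\}$, some $\lceil L/2\rceil+1$ atoms are dependent. In particular, the Alltop frame has spark exactly $(N+3)/2$.
\end{thm}

Thus for $K>(N+1)/4$ two different $K$-sparse scenes have the same echo. Likewise, $4K-2$ samples do not in general determine $K$ targets. Our main theorem attains both limits.

\begin{thm}\label{thm:all}
Let $K\ge1$ and $L\ge4K-1$; for the full echo this reads
\[
K\le (N+1)/4 .
\]
There is a deterministic polynomial-time algorithm which, given $K,\Omega,\eta$ and the data~\eqref{eq:model} of \textbf{any} $K$-sparse $\bs s\in\C^{N^2}$, returns $\bs s^\star$ with
\[
\supp\bs s^\star\subseteq\supp\bs s,\qquad
\norm{\bs s-\bs s^\star}_1\le 2^{CN^2K^2}\eta .
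\]
\end{thm}

The support is found exactly once the error bound falls below the smallest nonzero $|s_{\tau,j}|$. A noiseless echo yields $\bs s$ to $r$ binary places from $r+O(N^2K^2)$ binary places of each sample.

For random scenes one can go further. Case (b) below is the model of~\cite[Theorem~2]{HS}.

\begin{thm}\label{thm:random}
Let $0<\varepsilon<1$. Let $\bs s$ have $K$ nonzero entries which, given the support, are independent standard complex Gaussian variables. Assume that either
\begin{itemize}
\item[(a)] the support is arbitrary and $L\ge2K+1$, or
\item[(b)] the support is uniformly random, $L=N$, and
\[
K\le N-5\log(N/\varepsilon)-11 .
\]
\end{itemize}
There is a deterministic polynomial-time algorithm for which the following holds with probability at least $1-\varepsilon$. For all data~\eqref{eq:model} with a given noise level $\eta\le\varepsilon\,2^{-CN^4}$, it returns $\bs s^\star$ with
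\[
\supp\bs s^\star=\supp\bs s,\qquad \norm{\bs s-\bs s^\star}_1\le N^{N^2}\eta .
\]
\end{thm}

The echo cannot single out an $N$-sparse scene, because the $N$ atoms with any one delay already form a basis of $\C^N$. So only the additive term in (b) can be improved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Radar}\label{sec:radar}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Number of Identifiable Targets}
In radar, $s_{\tau,j}$ is the reflection coefficient at delay $\tau$ and Doppler shift $j$. Theorem~\ref{thm:all} allows the targets to cluster in any way, and it never reports a target in an empty cell. Any $N-4K+1$ samples may be missing.

For $N=47$, the size used in the radar experiments of~\cite{HS}, the guaranteed number of targets rises from $3$ to $12$. For $N=1009$ it rises from $16$ to $252$. For random scenes with $N=1009$ and $\varepsilon=0.01$, the sparsity condition of~\cite{HS} allows $5$ targets and ours allows $940$.

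Theorem~\ref{thm:spark} can also be read as an uncertainty principle. The echo of $K\ge1$ targets has at most $2K-2$ zeros, so
\begin{equation}\label{eq:UP}
2\,|\supp\bs s|+|\supp\bs H\fA|\ \ge\ N+2\qquad(\bs s\ne\bs0).
\end{equation}

\subsection{Limits of Basis Pursuit and of Stability}
Neither BP nor any well-conditioned decoder can cover the range of Theorem~\ref{thm:all}.

\begin{thm}\label{thm:limits}
Let $L=N$.
\begin{itemize}
\item[(a)] Some scene with at most $8\sqrt N+6$ targets is not a solution of BP for its own noiseless echo.
\item[(b)] Let $2\le K\le N$. If a decoder, efficient or not, achieves $\norm{\bs s-\bs s^\star}_1\le\Gamma\eta$ for all $K$-sparse $\bs s$, all $\eta$ and all data~\eqref{eq:model}, then
\[
\Gamma\ge\frac15\exp\Big(\frac{\pi(K-2)^2}{20N}\Big).
\]
\end{itemize}
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Other Applications}\label{sec:other}
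%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
By~\eqref{eq:chirp}, the theorems apply to the chirp sensing codes of~\cite{AHSC}. Also, $(\bs{\Psi x})(n)$ is the two-dimensional Fourier transform of $\bs x$ at the point $(n^2,n)$. Hence a $K$-sparse image on $\Z_N^2$ can be reconstructed in polynomial time from its transform at any $4K-1$ points of this parabola.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For arbitrary scenes, the Alltop radar has two different thresholds. Recovery by BP ends at order $\sqrt N$. Identifiability and polynomial-time recovery both end at $\lfloor(N+1)/4\rfloor$.

Our decoders are not intended for the noise levels of a practical receiver, and we have not implemented them. A large gap remains between the noise amplification in Theorem~\ref{thm:all} and the lower bound in Theorem~\ref{thm:limits}. We do not address the empirical threshold $N/(2\log N)$ reported for BP in~\cite{HS}. We also do not know whether the term $\log N$ in Theorem~\ref{thm:random}(b) is needed.

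%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices
\section{Proof of the Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We rely on the following published algorithms.

\begin{prop}[\cite{LLL} for (i) and (ii), \cite{KB} for (iii)]\label{prop:alg}
Each of the following can be done in deterministic polynomial time.
\begin{itemize}
\item[(i)] Given rationals $\alpha_1,\dots,\alpha_D$ and $0<\delta<1$, find integers $p_i,q$ with $|p_i-q\alpha_i|\le\delta$ and $1\le q\le2^{D(D+1)/4}\delta^{-D}$.
\item[(ii)] Given $D$ linearly independent integer vectors, find a basis $\bs b_1,\dots,\bs b_D$ of their lattice with $\norm{\bs b_j}_2^2\le2^{i-1}\norm{\bs b_i^*}_2^2$ for $j\le i$. Here the $\bs b_i^*$ are the Gram--Schmidt vectors.
\item[(iii)] Decide whether a system of linear equations over $\Z$ has an integer solution, and find one if so.
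\end{itemize}
\end{prop}

Elements of $F$ are stored by their rational coordinates in the basis $1,\omega,\dots,\omega^{N-2}$. Linear algebra over $F$, valuations and residues are then computable in polynomial time.

For $S\subseteq\Z_N^2$, let $W_S\subseteq\C^\Omega$ be the span of the corresponding columns of $\bs\Psi$. Let $K_a$ be the number of points of $S$ with first coordinate $a$. Ranks of submatrices of $\bs\Psi$ are the same over $F$ and over $\C$.

\subsection{Theorem~\ref{thm:spark}}

\emph{Symbols.} Give a term $cn^k$, with $c\in F$, the \emph{weight} $2v(c)-k$. For $\ell\in\Z$, let $\Fil_\ell$ be the set of functions $g:\Omega\to F$ represented by a polynomial $\sum_kc_kn^k$ whose terms all have weight at least $\ell$. The \emph{symbol} of such a function records the terms of weight exactly $\ell$:
\[
\sigma_\ell(g)=\sum_{k\equiv\ell\ (2)}\overline{c_k\lambda^{-(\ell+k)/2}}\;t^k\ \in\ \Z_N[t]/(t^L).
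\]
This does not depend on the polynomial chosen. Indeed, the unique representative of degree less than $L$ is obtained by reducing modulo the monic integer polynomial $\prod_{n'\in\Omega}(n-n')$. The reduction replaces a term $cn^k$ with $k\ge L$ by terms of lower degree whose coefficients are integer multiples of $c$. These have weight greater than $\ell$, while $t^k=0$, so the symbol is unchanged.

The map $\sigma_\ell$ is additive and vanishes on $\Fil_{\ell+1}$. Since weights add under multiplication,
\[
\sigma_{\ell+\ell'}(gg')=\sigma_\ell(g)\,\sigma_{\ell'}(g')\qquad(g\in\Fil_\ell,\ g'\in\Fil_{\ell'}).
\]

We need two examples. For $0\le k<N$, the number $k!$ is a unit of $\Oo$. Hence $\beta_k(n)=\lambda^k\binom nk$ lies in $\Fil_k$ and has symbol $t^k/k!$. Next, for $0\le a<N$,
\[
\omega^{an^2}=(1+\lambda)^{an^2}=\sum_{i<N}\lambda^i\binom{an^2}{i}+\lambda^Nr(n),\qquad r(n)\in\Z[\omega].
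\]
Differences of distinct points of $\Omega$ are units of $\Oo$. By Lagrange interpolation, $r$ is therefore a polynomial over $\Oo$ of degree less than $L$, and $\lambda^Nr\in\Fil_1$. In the $i$th summand, all terms other than $\lambda^ia^in^{2i}/i!$ have positive weight. So $\omega^{an^2}\in\Fil_0$, with symbol
\[
E_a=\sum_{2i<L}\frac{a^it^{2i}}{i!}.
\]

\emph{Moment tables.} For a table $\bs m=(m_{a,k})_{0\le a,k<N}$ over $F$, put
\[
G(\bs m)(n)=\sum_{a,k}m_{a,k}\,\omega^{an^2}\beta_k(n).
\]
The \emph{level} of $\bs m$ is $\min_{a,k}\,(2v(m_{a,k})+k)$. If it is at least $\ell$, then $G(\bs m)\in\Fil_\ell$ and
\begin{equation}\label{eq:symbol}
\sigma_\ell(G(\bs m))=\sum_a\ \sum_{k\equiv\ell\ (2)}\overline{m_{a,k}\lambda^{(k-\ell)/2}}\ \frac{t^k}{k!}\,E_a .
\end{equation}
Let $u_b=(\omega^b-1)/\lambda\in\Z[\omega]$. For $0\le n<N$ we have $\omega^{bn}=(1+\lambda u_b)^n=\sum_{k<N}u_b^k\beta_k(n)$, where $0^0=1$. Thus, for $\bs x$ with entries in $F$,
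\begin{equation}\label{eq:moments}
\bs{\Psi x}=G(\bs m(\bs x)),\qquad m_{a,k}(\bs x)=\sum_bx_{a,b}\,u_b^k .
\end{equation}
Because $\overline{u_b}=b$, every square Vandermonde matrix on distinct nodes $u_b$ is invertible over $\Oo$.

Write $L_0=\lceil L/2\rceil$ and $L_1=\lfloor L/2\rfloor$ for the numbers of even and odd exponents below $L$.

\begin{prop}\label{prop:prony}
Let $\rho\in\{0,1\}$, let $c_a\ge0$ be integers, and let
\[
R=\sum_a\sum_{j<c_a}\gamma_{a,j}\,t^{\rho+2j}E_a\in\Z_N[t]/(t^L),\qquad\gamma_{a,j}\in\Z_N .
\]
\begin{itemize}
\item[(i)] If $\sum_ac_a\le L_\rho$ and $R=0$, then all $\gamma_{a,j}$ vanish.
\item[(ii)] If $\sum_ac_a\le K$, $L_\rho\ge2K-1$ and $c_{a_0}\ge1$, then the nonzero $\gamma_{a,j}$ and their indices can be computed in polynomial time from $R,\rho,K$ and $a_0$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
Define a linear form on $\Z_N[X]$ by $\Lambda(P)=\sum\gamma_{a,j}P^{(j)}(a)$. For $i<L_\rho$, the value $\Lambda(X^i)$ is $i!$ times the coefficient of $t^{\rho+2i}$ in $R$. The form $\Lambda$ vanishes on multiples of $Q_1=\prod_a(X-a)^{c_a}$. In both parts $c_a<N$. So, by the Chinese remainder theorem, the values $P^{(j)}(a)$ with $j<c_a$ can be prescribed freely by a polynomial of degree less than $\deg Q_1$. This proves (i).

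For (ii), compute a nonzero polynomial $Q$ of degree at most $K$ such that
\[
Q(a_0)=0,\qquad \Lambda(X^iQ)=0\quad(0\le i\le K-2).
\]
This linear system uses only the known values $\Lambda(1),\dots,\Lambda(X^{2K-2})$, and $Q_1$ is a solution.

Divide an arbitrary $P$ by $Q_1/(X-a_0)$, leaving a remainder $P_0$ of degree at most $K-2$. Since $Q(a_0)=0$, we have $PQ\equiv P_0Q$ modulo $Q_1$, and so $\Lambda(PQ)=0$. Hence $\Lambda$ vanishes on all multiples of $\gcd(Q,Q_1)$.

Let $\mu_a$ be the multiplicity of $a$ as a root of $Q$, and suppose that $\mu_a\le j<c_a$. Choose $P$ with $P^{(j)}(a)=1$ and all the other prescribed values zero. It is a multiple of the gcd, so $\gamma_{a,j}=0$. The remaining unknowns have $j<\mu_a$, and $\sum_a\mu_a\le K\le L_\rho$. By (i), they are the unique solution of the linear system expressing $R$.
\end{IEEEproof}

\begin{prop}\label{prop:rank}
For every $S\subseteq\Z_N^2$,
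\[
\dim W_S\ \ge\ \min\Big\{L_0,\sum_a\lceil K_a/2\rceil\Big\}+\min\Big\{L_1,\sum_a\lfloor K_a/2\rfloor\Big\}.
\]
\end{prop}

\begin{IEEEproof}
Fix $a$ and $k<K_a$. By inverting a Vandermonde matrix, choose $\bs x$ over $\Oo$, supported on the points $(a,b)$ of $S$, such that $m_{a,k}(\bs x)=1$ and $m_{a,j}(\bs x)=0$ for the other $j<K_a$. The moments with $j\ge K_a$ lie in $\Oo$. So this table has level $k$, attained only at $(a,k)$. By~\eqref{eq:symbol}, the function $g_{a,k}=\bs{\Psi x}\in W_S$ lies in $\Fil_k$ and has symbol $t^kE_a/k!$.

There are $\lceil K_a/2\rceil$ even and $\lfloor K_a/2\rfloor$ odd values of $k<K_a$. For each parity $\rho$ and each $a$, keep an initial segment of these values, so that the total number kept of parity $\rho$ is the corresponding minimum in the statement.

Suppose that the kept functions satisfy a nontrivial relation $\sum\theta_{a,k}g_{a,k}=0$ over $F$. Let $\ell=\min(2v(\theta_{a,k})+k)$ and apply $\sigma_\ell$. We obtain a nontrivial relation among the $t^kE_a$, involving only kept indices with $k\equiv\ell\pmod 2$. This contradicts Proposition~\ref{prop:prony}(i).
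\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:spark}]
If $|S|\le L_0$, then $\sum\lceil K_a/2\rceil\le|S|\le L_0$ and $\sum\lfloor K_a/2\rfloor\le\lfloor|S|/2\rfloor\le L_1$. Proposition~\ref{prop:rank} gives $\dim W_S=|S|$.

On $\{0,\dots,L-1\}$, the $N$ chirps $\omega^{-an(L-1-n)}$, $a\in\Z_N$, are invariant under $n\mapsto L-1-n$. They lie in a space of dimension $L_0<N$, so any $L_0+1$ of them are dependent.
\end{IEEEproof}

\subsection{Theorem~\ref{thm:all}}
We first treat exact data in $F$, and then reduce the general case to this one.

\begin{prop}\label{prop:exact}
Let $L\ge4K-1$. A $K$-sparse vector $\bs x$ with entries in $F$ can be computed exactly from $K$ and $\bs z=\bs{\Psi x}$ in deterministic polynomial time.
\end{prop}

\begin{IEEEproof}
Let $S=\supp\bs x$. Since $2K\le L_0$, Theorem~\ref{thm:spark} shows that $\bs x$ is the only $K$-sparse solution. In particular we may assume $\bs z\ne\bs0$.

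We may also assume that we know an $a_0$ with $K_{a_0}\ge1$. To remove this assumption, run the procedure below for all $N$ values of $a_0$, abandon any run in which a step cannot be carried out, and accept any $K$-sparse output that reproduces $\bs z$.

\emph{Normalization.} Clear denominators, so that $\bs z$ has entries in $\Z[\omega]$. Apply Cramer's rule to an invertible $|S|\times|S|$ submatrix with columns in $S$. Together with~\eqref{eq:norm}, it gives a computable integer $V$, polynomially bounded in $N$ and the input length, such that $|v(x_{a,b})|\le V$ on $S$. After multiplying by $\lambda^V$, we have $0\le v(x_{a,b})\le2V$ on $S$. The table $\bs m=\bs m(\bs x)$ now has entries in $\Oo$.

Put $\ell_*=4V+N$. For $\ell=0,1,\dots,\ell_*$ we construct a table $\bs A$ over $\Z[\omega]$ such that $\bs m-\bs A$ has level at least $\ell$. Equivalently,
\begin{equation}\label{eq:inv}
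A_{a,k}\equiv m_{a,k}\pmod{\lambda^{\kappa_k}},\qquad\kappa_k=\max\{0,\lceil(\ell-k)/2\rceil\}.
\end{equation}
For $\ell=0$ take $\bs A=\bs0$. Passing from $\ell$ to $\ell+1$ takes two steps.

\emph{Prediction.} For each $a$, find the least $d\ge0$ and a monic polynomial $\sum_{i\le d}q_iX^i$ over $\Z[\omega]$ with
\begin{equation}\label{eq:rec}
\sum_{i=0}^dq_iA_{a,k-d+i}\equiv0\pmod{\lambda^{\kappa_k}}\qquad(d\le k<N).
\end{equation}
For each $d$ this is an integer linear system of polynomial size, so Proposition~\ref{prop:alg}(iii) applies.

By~\eqref{eq:moments}, row $a$ of $\bs m$ satisfies exactly the recurrence with polynomial $\prod_{b:(a,b)\in S}(X-u_b)$. Since $\kappa_k$ is nonincreasing in $k$, \eqref{eq:inv} shows that this polynomial solves~\eqref{eq:rec}. Hence $d\le K_a$.

Now keep the first $d$ entries of row $a$ of $\bs A$, and recompute the others in order so that the sums in~\eqref{eq:rec} are exactly zero. (For $d=0$ the row becomes zero.) By induction on $k$, again using the monotonicity of $\kappa_k$, entry $k$ changes by a multiple of $\lambda^{\kappa_k}$. So~\eqref{eq:inv} still holds.

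\emph{Correction.} Let $\bs\Delta=\bs m-\bs A$. Row $a$ of $\bs\Delta$ satisfies the recurrence given by the product of the two polynomials above. That product is monic over $\Z[\omega]$ and has degree at most $2K_a$. So for $k\ge2K_a$, the entry $\Delta_{a,k}$ is a possibly empty $\Z[\omega]$-combination of entries $\Delta_{a,j}$ with $j<k$. Each of these has $2v(\Delta_{a,j})\ge\ell-j>\ell-k$. Therefore
\[
2v(\Delta_{a,k})+k>\ell\qquad(k\ge2K_a).
\]
Exactly $K_a$ of the indices $0\le k<2K_a$ have the parity $\rho$ of $\ell$. By~\eqref{eq:symbol}, the symbol $\sigma_\ell$ of the known function $\bs z-G(\bs A)=G(\bs\Delta)$ thus has the form in Proposition~\ref{prop:prony}, with $c_a=K_a$. We compute this symbol by interpolation. Since $L_\rho\ge2K-1$, part (ii) of that proposition yields all the residues
\[
r_{a,k}=\overline{\Delta_{a,k}\lambda^{(k-\ell)/2}},\qquad k\equiv\ell\pmod 2 .
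\]
They vanish for $k>\ell$, because $\Delta_{a,k}\in\Oo$. For the other $k$ of this parity, regard $r_{a,k}$ as an integer and add $r_{a,k}\lambda^{(\ell-k)/2}$ to $A_{a,k}$. The level of $\bs m-\bs A$ is now at least $\ell+1$.

After each round, reduce the integer coordinates of $\bs A$ modulo $N^{\ell_*}$. This preserves~\eqref{eq:inv} and keeps all numbers of polynomial length.

\emph{Conclusion.} At $\ell=\ell_*$, every moment is known modulo $\lambda^{2V+1}$. Inverting the $N\times N$ Vandermonde matrix in~\eqref{eq:moments} gives every $x_{a,b}$ modulo $\lambda^{2V+1}$. This reveals $S$, since the nonzero entries have valuation at most $2V$. A linear system over $F$ then gives $\bs x$.
\end{IEEEproof}

For general data we use three observations, which also serve in the next subsection. Let $S=\supp\bs x$, with $|S|\le K<L$, and put $\bs g=\bs{\Psi x}$.

First, by~\eqref{eq:model} and~\eqref{eq:chirp} we can compute a vector $\tilde{\bs g}$ over $\Q(\I)$ with
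\begin{equation}\label{eq:demod}
\norm{\tilde{\bs g}-\bs g}_\infty\le(\sqrt N+1)\eta\le N\eta .
\end{equation}
Second, if $\bs\Psi'$ is an invertible $k\times k$ submatrix of $\bs\Psi$, then $|\det\bs\Psi'|\ge(k!)^{-(N-2)}$ by~\eqref{eq:norm}. Cramer's rule gives
\begin{equation}\label{eq:cramer}
\norm{(\bs\Psi')^{-1}\bs h}_1\le(k!)^N\norm{\bs h}_\infty\qquad(\bs h\in\C^k).
\end{equation}
Third, to an integer array $\bs w=(w_{n,j})_{n\in\Omega,\,j\in\Z_N}$ associate the linear form
\[
[\bs w,\bs h]=\sum_{n,j}w_{n,j}\,\omega^jh_n\qquad(\bs h\in\C^\Omega).
\]
Append $\bs h$ as a column to a basis of $W_S$ made of atoms. The maximal minors of the resulting matrix are forms of this kind with $\norm{\bs w}_1\le(K+1)!$, and their common kernel is $W_S$. We call these arrays the \emph{defining relations} of $W_S$. They are not known to the decoder.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
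Discard samples so that $L=4K-1$. Set
\[
D=NL,\qquad\delta=\frac1{4\,(K+1)!},\qquad U=2^{D^2}\delta^{-D},\qquad\theta=\frac{2NU\eta}{\delta}.
\]
Consider the $D$ real numbers $\alpha_{n,j}=\re(\omega^{-j}g_n)/\theta$. By~\eqref{eq:demod} we can compute rational approximations to them with error at most $2N\eta/\theta=\delta/U$. Applying Proposition~\ref{prop:alg}(i) to these approximations gives integers $p_{n,j}$ and $1\le q\le U$ with
\[
|p_{n,j}-q\alpha_{n,j}|\le2\delta .
\]
Define
\[
z_n=\frac{2\theta}{qN}\sum_{j\in\Z_N}p_{n,j}\,\omega^j\in F .
\]
For every $c\in\C$ we have $\sum_j\re(\omega^{-j}c)\,\omega^j=Nc/2$. It follows that $\norm{\bs z-\bs g}_\infty\le4\theta\delta=8NU\eta$.

We claim that $\bs z$ lies exactly in $W_S$. Let $\bs w$ be a defining relation. For each $l\in\Z_N$,
\[
\sum_{n,j}w_{n,j}\,\alpha_{n,l-j}=\theta^{-1}\re\big(\omega^{-l}[\bs w,\bs g]\big)=0 .
\]
So the integer $I_l=\sum_{n,j}w_{n,j}\,p_{n,l-j}$ has modulus at most $2\delta\norm{\bs w}_1\le1/2$, and must be zero. Then $[\bs w,\bs z]=\frac{2\theta}{qN}\sum_lI_l\,\omega^l=0$, which proves the claim.

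Thus $\bs z=\bs{\Psi x}^\star$ for a vector $\bs x^\star$ over $F$ supported in $S$. Proposition~\ref{prop:exact} computes it. By Theorem~\ref{thm:spark} and~\eqref{eq:cramer},
\[
\norm{\bs x-\bs x^\star}_1\le(K!)^N\,8NU\eta\le2^{CN^2K^2}\eta .
\]
Undoing the change of variables in~\eqref{eq:chirp} gives $\bs s^\star$.
\end{IEEEproof}

\subsection{Theorem~\ref{thm:random}}
Call $S$ \emph{closed} if its atoms together with any one further atom are linearly independent on $\Omega$. Then $|S|<L$, and the only atoms in $W_S$ are those of $S$.

\begin{prop}\label{prop:closed}
Let $L=N$ and $K<N$. A uniformly random $K$-subset of $\Z_N^2$ fails to be closed with probability at most $41N^2(2/3)^{N-K}$.
\end{prop}

\begin{IEEEproof}
For a set of $2N-2$ atoms we have $\sum\lceil K_a/2\rceil\ge N-1\ge L_0$. Also $\sum\lfloor K_a/2\rfloor\ge(N-2)/2$, so this integer is at least $L_1$. By Proposition~\ref{prop:rank}, such a set spans $\C^N$. A proper subspace therefore contains at most $2N-3$ atoms. (Essentially the same bound follows from~\cite{Li}.)

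List all atoms in uniformly random order. Let $\nu_k$ be $k$ minus the rank of the first $k$. For $k<N$, given the first $k$ atoms, the next one lies in their span with probability at most $(2N-3-k)/(N^2-k)\le2/N$. Hence
\[
\E\,3^{\nu_N}\le(1+4/N)^N\le\e^4 .
\]

Now go backwards. Let $k\le N$ and condition on the \emph{set} of the first $k$ atoms, so that the $k$th atom is uniform in this set. If $\nu_k>0$, Theorem~\ref{thm:spark} provides a linear relation involving at least $(N+3)/2>k/2$ of them. Deleting any of these lowers the nullity by one, and no deletion raises it. So the conditional mean of $3^{\nu_{k-1}}$ is at most $\frac23\,3^{\nu_k}$. If $\nu_k=0$, then $\nu_{k-1}=0$. Together these give
\[
\E\,(3^{\nu_{k-1}}-1)\le\tfrac23\,\E\,(3^{\nu_k}-1).
\]
Consequently $\mathbb P(\nu_{K+1}>0)\le\frac12\e^4(2/3)^{N-K-1}$.

The expected number of further atoms that form a dependent set with the first $K$ is $(N^2-K)\,\mathbb P(\nu_{K+1}>0)$. The result follows from Markov's inequality and $\frac34\e^4<41$.
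\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
In case (a), $S$ is closed by Theorem~\ref{thm:spark}. In case (b), it is closed except with probability $\varepsilon/2$, by Proposition~\ref{prop:closed} and the inequalities $5\log\frac32>2$ and $41(\frac23)^{11}<\frac12$. Condition on a closed $S$.

\emph{The algorithm.} Using~\eqref{eq:demod}, compute $c_{n,j}\in\Z[\I]$ within distance $2$ of $\omega^jg_n/(N\eta)$. As $\bs w$ ranges over the integer arrays, the vectors
\[
\hat{\bs w}=\Big(\bs w,\ \sum_{n,j}w_{n,j}c_{n,j}\Big)\in\Z^{NL}\times\Z[\I]
\]
form a lattice of rank $NL\le N^2$. Their last coordinate satisfies
\begin{equation}\label{eq:last}
\Big|\sum_{n,j}w_{n,j}c_{n,j}-\frac{[\bs w,\bs g]}{N\eta}\Big|\le2\norm{\bs w}_1 .
\end{equation}
Compute a basis as in Proposition~\ref{prop:alg}(ii), and keep the basis vectors of length at most $B=3\cdot2^{N^2}N!$. Let $W$ be the common kernel of the forms of the kept vectors. Declare the support to be the set of atoms in $W$. This is correct if $W=W_S$.

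\emph{The inclusion $W\subseteq W_S$.} Let $\bs w$ be a defining relation. By~\eqref{eq:last}, $\norm{\hat{\bs w}}_2\le3\norm{\bs w}_1\le3\,N!$. If $\bs b_i$ is the last basis vector in the expansion of $\hat{\bs w}$, then $\norm{\bs b_i^*}_2\le3\,N!$. So $\bs b_1,\dots,\bs b_i$ are all kept. Every defining relation is thus a combination of kept forms, which gives the inclusion.

\emph{The inclusion $W_S\subseteq W$.} A kept vector has $\norm{\bs w}_2\le B$, and hence $\norm{\bs w}_1\le NB$. By~\eqref{eq:last} it also satisfies
\begin{equation}\label{eq:small}
|[\bs w,\bs g]|\le N\eta\,(B+2NB)\le3N^2B\eta .
\end{equation}
Fix any integer array with $\norm{\bs w}_2\le B$ whose form does not vanish on $W_S$. Then $[\bs w,\bs g]$ is a circular complex Gaussian variable. By~\eqref{eq:norm}, its variance is
\[
\sum_{(a,b)\in S}|[\bs w,\psi_{a,b}]|^2\ge(NB)^{-2N}.
\]
So~\eqref{eq:small} has probability at most $(3N^2B\eta)^2(NB)^{2N}$. There are at most $(2B+1)^{N^2}$ such arrays, and $\log B=O(N^2)$. The probability that any of them satisfies~\eqref{eq:small} is therefore at most $2^{O(N^4)}\eta^2$, which is at most $\varepsilon/2$ when $C$ is large enough. This event does not depend on the noise vector. Outside it, every kept form vanishes on $W_S$.

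Finally, choose $K$ rows on which the atoms of $S$ are independent, and solve that system with right-hand side $\tilde{\bs g}$. By~\eqref{eq:demod} and~\eqref{eq:cramer}, the $\ell_1$ error is at most $(K!)^NN\eta\le N^{N^2}\eta$.
\end{IEEEproof}

\subsection{Theorem~\ref{thm:limits}}
\begin{IEEEproof}
For $\re\xi>0$, Poisson summation gives
\[
\Theta_\xi(n):=\sum_{l\equiv n\ (N)}\e^{-\pi\xi l^2/N}=(N\xi)^{-1/2}\sum_{b\in\Z}\e^{-\pi b^2/(N\xi)}\,\omega^{bn}.
\]
Take $\xi=1+2\I$. Then $\Theta_1(n)=\omega^{n^2}\Theta_\xi(n)$, that is,
\[
\sum_{b\in\Z}\e^{-\pi b^2/N}\psi_{0,b}-\xi^{-1/2}\sum_{b\in\Z}\e^{-\pi b^2/(N\xi)}\psi_{1,b}=0 .
\]
Collecting the coefficients modulo $N$ gives a vector $\bs h$ with $\bs{\Psi h}=\bs0$. It satisfies $h_{0,0}\ge1$ and $\norm{\bs h}_1\ge\sqrt N\,\Theta_1(0)\ge\sqrt N$.

For an integer $r\ge0$, let $T=\{(a,b\bmod N):a\in\{0,1\},\ |b|\le r\}$. Write $\bs h_T$ for the vector equal to $\bs h$ on $T$ and zero elsewhere. Since $\re(1/\xi)=1/5$,
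\begin{equation}\label{eq:tail}
\norm{\bs h_{T^c}}_1\le4\int_r^\infty\e^{-\pi u^2/(5N)}\,du\le2\sqrt{5N}\,\e^{-\pi r^2/(5N)} .
\end{equation}

(a) Take $r=\lceil2\sqrt N\rceil$. Then $|T|\le8\sqrt N+6$, and~\eqref{eq:tail} is less than $\sqrt N/2$. The vectors $\bs h_T$ and $-\bs h_{T^c}$ have the same echo, and the second has the smaller $\ell_1$ norm.

(b) Take $r=\lfloor(K-1)/2\rfloor\ge(K-2)/2$. Let $\bs x$ be the part of $\bs h_T$ with $a=0$, and let $-\bs x'$ be the part with $a=1$. Both vectors are $K$-sparse, and $\norm{\bs x-\bs x'}_1\ge1$. By~\eqref{eq:chirp} and~\eqref{eq:tail}, their echoes differ by at most $2\eta_0$ in each sample, where $\eta_0=\sqrt5\,\e^{-\pi r^2/(5N)}$. For any $\eta>\eta_0$, a rational vector close to the midpoint of the two echoes is valid data for both scenes. Hence $2\Gamma\eta_0\ge1$, and the claim follows from $2\sqrt5<5$.
\end{IEEEproof}

\end{document}
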